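# Non-degenerate pathwise duality for uniformly elliptic stochastic control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rogers expressed the value of a discrete-time control problem as a minimum, over Lagrangian functions $h$, of the expectation of a pathwise supremum. When the volatility is controlled, this supremum can degenerate as the time step shrinks. We remove the degeneracy for uniformly elliptic diffusions with bounded coefficients, and for their Euler chains, by letting the control act on the clocks of finitely many Brownian motions. Every $h$ gives an upper bound, which is almost surely exact when $h$ solves the Bellman equation (classically, in continuous time). We bound the bias and the standard deviation, uniformly in the time step, by an $L^p$ norm of the Bellman residual seen at any resolution $\delta$ no finer than that step. The only loss is a factor $\delta^{-\eta/p}$, where $\eta>0$ is arbitrary and $p$ depends on $\eta$. Neither of Rogers' two formulations satisfies such a bound for small $\eta$, and ours does not satisfy it for $\eta=0$.

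Keywords: Pathwise optimisation, dual, controlled volatility, time change, Krylov estimate.

AMS Subject Classifications: 93E20, 90C46, 60J55, 60J65, 65C05.

## 1 Introduction

Pathwise duality bounds the value of a control problem by drawing the noise once, revealing all of it to the controller, and charging a penalty for this foresight. What remains is a deterministic optimisation, whose average value is the bound. The word *non-degenerate* in the title means that a controller who sees the future is still held back by the dynamics. We shall arrange this for uniformly elliptic problems with controlled volatility, and in a strong sense. In continuous time, no anticipative control will be able to keep the space-time path, for a positive length of time, in a given set of less than full dimension.

Our starting point is Theorem 1 of Rogers [23]. For a controlled Markov chain with rewards $f_j,F$ and transition operator $P$, it says (after telescoping) that the value is

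$$V=\min_{h:\,h_N=F}E^*\Big[\sup_{\mathbf a}\Big\{h_0(X_0)+\sum_{j=0}^{N-1}\Lambda_j(\mathbf a)\,(f_j+Ph_{j+1}-h_j)(X_j,a_j)\Big\}\Big].\tag{1}$$

Here $X$ is drawn from a reference law $P^*$, and $\Lambda_j(\mathbf a)$ is the likelihood ratio of the first $j$ steps under the actions $\mathbf a$. We call this the *weak form*. In the *strong form*, Theorem 3 of [23], the weights $\Lambda_j$ are absent and the actions move the path through a simulator $X_{j+1}=\xi(j,X_j,a_j,\varepsilon_{j+1})$ with independent $\varepsilon_j$.

Brown, Smith & Sun [8] developed a general theory of such relaxations, and Brown & Haugh [7] studied how the bound depends on the formulation of the dynamics. Algorithms are given in [6], [9] and [19]. In continuous time, following Davis & Burstein [11], the strong form was proved for controlled drift by Diehl, Friz & Gassiat [12].

It was also observed in [12] that an anticipative controller of the *volatility* can typically reach any point at once. The pathwise bound then collapses to the pointwise bound

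$$V\le h(0,x_0)+\int_0^1\sup_x r_h(t,x)\,dt,\tag{2}$$

where $r_h$ is the residual of $h$ in the Bellman equation. An error in $h$ near a single state is then charged as though the process stayed there for ever.

Later work has gone round this obstacle in several ways. Henry-Labordère, Litterer & Ren [16] recover the value as a limit over piecewise constant controls. Allan & Cohen [2] restrict the controls and charge for their variation, which alters the problem. The a posteriori bounds of [1] involve further stochastic control problems. The closest result to ours is that of Bank & de Feo [4], extended to random coefficients in [3]. They prove an exact duality with controlled volatility, and note that their pathwise problem may still collapse to (2).

*Is there a form of (1), with the same Lagrangian functions and the same minimiser, which does not collapse when the volatility is controlled?* We show that for bounded, uniformly elliptic coefficients there is. We write the noise as $\sum_i e_iW^i(\tau^i_t)$, freeze the Brownian paths $W^i$, and optimise over the clocks $\tau^i$. Theorem 1 gives the duality, in discrete and continuous time together, with an error bound in which the supremum in (2) is replaced by an average. It rests on Theorem 2, a version of Krylov's occupation estimate [17] which, at the cost of a small loss, holds for all anticipative clocks at once.

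The ingredients have precedents. Multiple time changes are classical; see Kurtz [18]. Indexing noise by how much of it has been used is also natural in dual bounds for bandits [21]. Occupation estimates for Brownian motion that are uniform over additive perturbations appear in Bass & Burdzy [5] and Davie [10]. Our proof uses the principle that a Lipschitz curve is nearly straight at most scales (compare Dorronsoro [13]), and the example in the appendix adapts the multiscale construction of Leighton & Shor [20]. To our knowledge, the dual formula and the uniform estimate over clocks are new.

The improvement concerns a particular class of dynamics, whereas (1) holds on arbitrary state spaces. Our exponent $p$ is also very large, and we make no claim about computational cost.

## 2 The problem and the main result.

The horizon is $[0,1]$. The time step $\Delta$ is either $1/N$ for a positive integer $N$, or $0$. If $\Delta>0$ we write $\underline t=\Delta\lfloor t/\Delta\rfloor$, and if $\Delta=0$ we write $\underline t=t$. The action set $A$ is a compact subset of a Euclidean space.

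The drift $b(x,a)\in\mathbb R^d$, the covariance matrix $c(x,a)$ and the rewards $f(t,x,a)$ and $F(x)$ are bounded, Borel, and continuous in $a$. We assume that $c\ge\kappa I$ for some $\kappa>0$.

An *admissible control* consists of a filtered probability space carrying a Brownian motion $B$, a progressively measurable $A$-valued process $a$, and a continuous adapted process $X$, such that

$$dX_t=b(X_{\underline t},a_{\underline t})\,dt+c^{1/2}(X_{\underline t},a_{\underline t})\,dB_t,\qquad X_0=x_0.\tag{3}$$

The value is the supremum over admissible controls,

$$V=\sup E\Big[\int_0^1f(\underline t,X_{\underline t},a_{\underline t})\,dt+F(X_1)\Big].\tag{4}$$

For $\Delta>0$ this is a problem of the type in [23]. Its transition operator $P$ integrates against the normal law with mean $x+\Delta b(x,a)$ and covariance $\Delta c(x,a)$.

Let $\mathcal H$ be the set of functions $h$ with $h(1,\cdot)=F$ which are bounded and Borel on $\{0,\Delta,\dots,1\}\times\mathbb R^d$ if $\Delta>0$, and belong to $C_b^{1,2}([0,1]\times\mathbb R^d)$ if $\Delta=0$. (The second case needs $F\in C_b^2$; for other $F$ see Section 4.3.) Put

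$$\mathcal Rh(t,x,a)=f(t,x,a)+\begin{cases}\Delta^{-1}\{P[h(t+\Delta,\cdot)](x,a)-h(t,x)\}&(\Delta>0),\\[2pt] \partial_th+b\cdot\nabla h+\tfrac12\operatorname{tr}(cD^2h)&(\Delta=0).\end{cases}\tag{5}$$

The *residual* of $h$ is $r_h(t,x)=\max_a\mathcal Rh(t,x,a)$, and the Bellman equation reads $r_h=0$.

A lemma of Motzkin and Wasow [15, Lemma 17.13] provides unit vectors $e_1,\dots,e_m$ spanning $\mathbb R^d$ and constants $0<\lambda_-\le\lambda_+$, depending only on $d$ and the bounds on the eigenvalues of $c$, such that

$$c(x,a)=\sum_{i=1}^m\lambda_i(x,a)\,e_ie_i^{\mathsf T},\qquad \lambda(x,a)\in Q\equiv[\lambda_-,\lambda_+]^m.\tag{6}$$

Taking the coefficient vector of least norm makes $\lambda$ Borel. We fix any Borel representation of the form (6), and a constant $K\ge1$ with $|b|\le K$ and $|v|\le K$ for all $v\in Q$. We call $(e_i)$, $\lambda_\pm$ and $K$ the *structural constants*.

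Let $W^1,\dots,W^m$ be independent two-sided Brownian motions, and set

$$Z(s)=\sum_{i=1}^m e_iW^i(s_i),\qquad s\in\mathbb R^m.$$

For a fixed path of $W$, a *trajectory* is a measurable function $a:[0,1]\to A$, together with continuous functions $\tau,y,X$ satisfying

$$X_t=y_t+Z(\tau_t),\qquad \tau_t=\int_0^t\lambda(X_{\underline u},a_{\underline u})\,du,\qquad y_t=x_0+\int_0^tb(X_{\underline u},a_{\underline u})\,du.\tag{7}$$

These equations contain no stochastic integral. Every solution counts as a trajectory, so uniqueness is not needed. The pathwise problem is

$$Y(h)=h(0,x_0)+\sup_{\text{trajectories}}\int_0^1\mathcal Rh(\underline t,X_{\underline t},a_{\underline t})\,dt.\tag{8}$$

Finally, we extend any function $g(t,x)$ by zero outside its domain, and write

$$[g]_\delta(t,x)=\sup\{|g(t',x')|:|t'-t|<\delta,\ |x'-x|<\sqrt\delta\},\qquad \mu(dt,dx)=e^{-|x-x_0|}\,dt\,dx.\tag{9}$$

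Our main result is as follows.

**Theorem 1** *Under the assumptions of this section, the following hold.*

*(a) For every $h\in\mathcal H$, we have $V\le EY(h)$.*

*(b) For every $\eta>0$ there are finite $p$ and $C$, depending only on $\eta$ and the structural constants, such that*

$$\big(E|Y(h)-V|^2\big)^{1/2}\le C\Big(\delta^{-\eta}\int[r_h]_\delta^p\,d\mu\Big)^{1/p}\tag{10}$$

*for every time step $\Delta\ge0$, every $\delta\in(0,1]$ with $\delta\ge\Delta$, and every $h\in\mathcal H$.*

*(c) If $\Delta=0$, suppose further that $F\in C_b^3$, and that $b,c,f$, their first and second derivatives in $x$, and $\partial_tf$ are bounded and jointly continuous. If $\Delta>0$, suppose nothing further. Then the Bellman equation has a solution $h^*\in\mathcal H$, we have $Y(h^*)=V$ almost surely, and*

$$V=\min_{h\in\mathcal H}EY(h).\tag{11}$$

REMARKS. (i) For $\Delta>0$, the quantity maximised in (8) is exactly the penalised objective of Rogers' strong form. Only the set of paths over which it is maximised has changed.

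(ii) In (7) the controller decides how quickly to move along each Brownian path, but cannot skip an unfavourable stretch of it. With the usual simulator, the controller can magnify every favourable increment and shrink every unfavourable one.

(iii) For $\Delta=0$, the variable $Y(h)$ never exceeds the right side of (2).

(iv) The strength of (10) is that $\eta$ may be small. With $\eta\ge d/2$, it would be consistent with a residual on a ball of radius $\sqrt\delta$ being charged in full. Section 4.2 shows that this is what happens in the strong form.

PROOF. A *curve* is a Lipschitz map $(\tau,y):\mathbb R\to\mathbb R^m\times\mathbb R^d$ with $\dot\tau\in Q$ and $|\dot y|\le K$ almost everywhere. For bounded Borel $g$, define

$$S(g)=\sup\int_0^1\big|g\big(\underline t,\,y_{\underline t}+Z(\tau_{\underline t})\big)\big|\,dt,\tag{12}$$

where the supremum is over curves with $\tau_0=0$ and $y_0=x_0$. The pair $(\tau,y)$ of any trajectory extends to such a curve.

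Both (8) and (12) are suprema of Borel functions over sections of Borel subsets of Polish spaces. (For the actions, use $A^N$ if $\Delta>0$, and convergence in measure if $\Delta=0$.) By the projection theorem, $Y(h)$ and $S(g)$ are universally measurable functions of $W$. Their joint law is therefore the same on every probability space carrying $W$.

We first show that every admissible control can be realised as a trajectory. Let $\Sigma$ be the $d\times m$ matrix with columns $\sqrt{\lambda_i}\,e_i$, and let $O=\Sigma^{\mathsf T}c^{-1/2}$, all evaluated at $(X_{\underline t},a_{\underline t})$. Since $\Sigma\Sigma^{\mathsf T}=c$, the matrix $OO^{\mathsf T}$ is an orthogonal projection, $\Sigma O=c^{1/2}$, and $\Sigma OO^{\mathsf T}=\Sigma$. Adjoin an independent $m$-dimensional Brownian motion $B'$, and put

$$d\tilde B=O\,dB+(I-OO^{\mathsf T})\,dB'.$$

By Lévy's theorem $\tilde B$ is a Brownian motion, and $\Sigma\,d\tilde B=c^{1/2}dB$.

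The martingales $\int\sqrt{\lambda_i}\,d\tilde B^i$ are mutually orthogonal, and their quadratic variations are the $\tau^i$ of (7). Continue them beyond time 1 by independent Brownian motions. Knight's theorem [22, Theorem V.1.9] says that orthogonal continuous martingales, started at zero and with infinite total quadratic variation, are independent Brownian motions run at their quadratic variations. So these martingales equal $W^i(\tau^i_t)$ with the $W^i$ independent, and (7) holds almost surely.

By telescoping if $\Delta>0$, and by Itô's formula if $\Delta=0$, the expected reward of the control equals

$$h(0,x_0)+E\int_0^1\mathcal Rh(\underline t,X_{\underline t},a_{\underline t})\,dt.\tag{13}$$

This is at most $EY(h)$, which proves (a).

For (b), note that $\mathcal Rh$ is Borel and continuous in $a$. When $\Delta>0$, continuity holds because non-degenerate normal laws depend continuously on their parameters in total variation. The measurable maximum theorem then shows that $r_h$ is Borel and that there is a Borel maximiser $\hat a(t,x)$.

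The feedback $\hat a$ gives an admissible control. For $\Delta>0$ this is immediate. For $\Delta=0$ it is Krylov's theorem that an equation with bounded Borel coefficients and uniformly elliptic diffusion has a weak solution [17, Theorem 2.6.1]. Along the resulting trajectory $\mathcal Rh=r_h$, while along every trajectory $\mathcal Rh\le r_h$. Hence (8) and (13) give

$$|Y(h)-h(0,x_0)|\le S(r_h)\ \text{ a.s.},\qquad |V-h(0,x_0)|\le ES(r_h).$$

It follows that

$$\big(E|Y(h)-V|^2\big)^{1/2}\le2\big(ES(r_h)^2\big)^{1/2},\tag{14}$$

and (b) is a consequence of Theorem 2 below.

For (c), if $\Delta>0$ the equation $r_h=0$ is solved in $\mathcal H$ by backward recursion. If $\Delta=0$, the stated hypotheses are those under which the uniformly parabolic Bellman equation has a solution in $C_b^{1,2}$ [14, Theorem IV.4.2]. In both cases (14) gives $Y(h^*)=V$ almost surely, and then (a) gives (11). ∎

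For $\Delta>0$ the pathwise problem can be solved one action at a time. Set $u_N=0$ and, writing $x=y+Z(s)$,

$$u_j(s,y)=\sup_a\big\{\Delta\,\mathcal Rh(j\Delta,x,a)+u_{j+1}\big(s+\Delta\lambda(x,a),\,y+\Delta b(x,a)\big)\big\}.$$

Then $Y(h)=h(0,x_0)+u_0(0,x_0)$. This is a deterministic dynamic programme with a state of dimension $m+d$.

## 3 Towards the error bound.

It remains to bound the time that an anticipative controller can spend where the residual is large.

**Theorem 2** *For every $\eta>0$ there are finite $p$ and $C$, depending only on $\eta$ and the structural constants, such that*

$$\big(ES(g)^2\big)^{1/2}\le C\Big(\delta^{-\eta}\int[g]_\delta^p\,d\mu\Big)^{1/p}\tag{15}$$

*for every bounded Borel $g$ on $[0,1]\times\mathbb R^d$, every $\Delta\ge0$, and every $\delta\in(0,1]$ with $\delta\ge\Delta$.*

REMARKS. There are too many curves for a union bound, so we work upwards through the scales. We weight the integrand by a strictly concave function of the clock speed. This changes $S(g)$ by at most a factor of two, but it makes a curve pay at every scale at which it bends. After taking a high power, only nearly straight curves matter, and there are few of those.

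PROOF. We may assume that $\eta<1$.

*Step 1: averages over blocks.* Define

$$G(t,s,z)=\sup\{|g(t',z'+Z(s'))|:\ |t'-t|<\delta,\ |s'-s|\le K\delta,\ |z'-z|<2K\sqrt\delta\}.$$

Since $0\le t-\underline t<\delta\le1$, the integrand in (12) is at most $G(t,\tau_t,y_t)$. The time step plays no further part.

Let $w(v)=2-|v|^2/K^2$, so that $1\le w\le2$ on $Q$. For a curve and an interval $I=[t,t+\ell]$, put $v_I=(\tau_{t+\ell}-\tau_t)/\ell\in Q$ and

$$J(I)=\frac1{\ell\,w(v_I)}\int_IG(u,\tau_u,y_u)\,w(\dot\tau_u)\,du.$$

The bounds on $w$ and its concavity give

$$\frac1{2\ell}\int_IG(u,\tau_u,y_u)\,du\le J(I)\le\sup_{u\in I}G(u,\tau_u,y_u).\tag{16}$$

For $\ell\ge\delta$, let $H_\ell(t,s,z)$ be the supremum of $J([t,t+\ell])$ over all curves with $|\tau_t-s|\le\ell$ and $|y_t-z|\le\sqrt\ell$. Both $G$ and $H_\ell$ are lower semicontinuous in $(t,s,z,W)$, the latter by Fatou's lemma, so they are measurable.

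The variable $H_\ell(t,s,z)$ involves $Z(s')$ only for $|s'-s|\le3K\ell$. Write $s^\pm=s\pm3K\ell(1,\dots,1)$, and let $\omega_s$ be the family of increments $W^i(s_i^-+u)-W^i(s_i^-)$ for $0\le u\le6K\ell$ and $i\le m$. Then

$$H_\ell(t,s,z)=\Phi_\ell\big(t,\,z+Z(s^-),\,\omega_s\big)\tag{17}$$

for a Borel function $\Phi_\ell$ which does not depend on $s$. By the translation invariance of Lebesgue measure,

$$\Psi(\ell)\equiv E\iint H_\ell(t,s,z)^p\,dt\,dz=\iint\phi_\ell(t,x)\,dt\,dx,\qquad \phi_\ell(t,x)\equiv E\,\Phi_\ell(t,x,\omega_0)^p,\tag{18}$$

whatever the value of $s$. The integrals are over $\mathbb R\times\mathbb R^d$.

*Step 2: the finest scale.* Let $\zeta=4K+\delta^{-1/2}\sup_{|s|\le3K\delta}|Z(s)|$. Its law does not depend on $\delta$, and all its moments are finite. By (16),

$$H_\delta(t,0,z)\le\sup\{|g(t',x)|:|t'-t|<2\delta,\ |x-z|\le\zeta\sqrt\delta\}.$$

This region is covered by at most $C\zeta^d$ cylinders of the shape used in (9), at offsets from $(t,z)$ which do not depend on $(t,z)$. Therefore

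$$\Psi(\delta)\le C\iint[g]_\delta^p\,dt\,dx.\tag{19}$$

*Step 3: from one scale to the next.* We claim that an integer $L\ge2$ and an exponent $p\ge4$ can be chosen, depending only on $\eta$ and the structural constants, so that

$$\Psi(L\ell)\le L^\eta\,\Psi(\ell)\qquad\text{whenever }\delta\le\ell\le\ell_*\equiv(2KL)^{-2}.\tag{20}$$

Set $q=2d(2m+d)/\eta$, and take $p\ge q$. Throughout this step, constants $C$ depend only on $\eta$ and the structural constants. *They do not depend on $L$ or $p$.* We may suppose that $\Psi(\ell)<\infty$. We compute $\Psi(L\ell)$ at a point $s$ whose coordinates all exceed $10KL\ell$, so that the clock values at which we condition below are positive.

Choose three finite nets:

- an $\ell/4$-net $\mathcal S$ in the ball $\{|s'|\le2KL\ell\}\subset\mathbb R^m$;
- a $1/(4L)$-net $\mathcal Q$ in $Q$;
- a $\sqrt\ell/2$-net $\mathcal Z$ in the ball $\{|z'|\le\sqrt{L\ell}\}\subset\mathbb R^d$.

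Their sizes can be taken to be at most $CL^m$, $CL^m$ and $CL^{d/2}$.

Take a curve that competes in $H_{L\ell}(t,s,z)$, and let $I=[t,t+L\ell]$. Since $KL\ell\le\sqrt\ell/2$, there is $z'\in\mathcal Z$ with $|y_u-z-z'|\le\sqrt\ell$ for all $u\in I$. Also $|\tau_u-s|\le2KL\ell$ on $I$.

Split $I$ into the intervals $I_j=[t+j\ell,t+(j+1)\ell]$, $0\le j<L$, and write

$$v_j=v_{I_j},\qquad \sigma^2=\frac1L\sum_j|v_j-v_I|^2,\qquad \pi_j=\frac{w(v_j)}{\sum_kw(v_k)}\le\frac2L.$$

As $v_I$ is the mean of the $v_j$, we have $L^{-1}\sum_jw(v_j)=w(v_I)-\sigma^2/K^2$. Consequently

$$J(I)=\frac1L\sum_j\frac{w(v_j)}{w(v_I)}J(I_j)\le e^{-\sigma^2/(2K^2)}\sum_j\pi_jJ(I_j).\tag{21}$$

Call the curve *bent* if $\sigma\ge1/(2L)$. In that case (21) gives

$$J(I)^p\le e^{-p/(8K^2L^2)}\sum_j\sum_{s'\in\mathcal S}\sum_{z'\in\mathcal Z}H_\ell(t+j\ell,s+s',z+z')^p.$$

The right side does not depend on the curve. So the bent curves contribute to $\Psi(L\ell)$ at most

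$$CL^{2m+d}e^{-p/(8K^2L^2)}\,\Psi(\ell).\tag{22}$$

If the curve is not bent, then $|\tau_{t+j\ell}-\tau_t-j\ell v_I|\le\ell L\sigma\le\ell/2$ for every $j$. Choose $s'\in\mathcal S$ nearest to $\tau_t-s$, and $v\in\mathcal Q$ nearest to $v_I$. Then $\tau_{t+j\ell}$ lies within $\ell$ of

$$s(j)\equiv s+s'+j\ell v.$$

For each triple $\nu=(s',v,z')$ in the nets, set $U_j^\nu=H_\ell(t+j\ell,s(j),z+z')^{p/q}$. Jensen's inequality with exponent $p/q$, applied in (21), gives

$$J(I)^p\le2^q\max_\nu\Big(\frac1L\sum_jU_j^\nu\Big)^q.\tag{23}$$

Write $\|\cdot\|$ for the norm of $L^q(dt\otimes dz\otimes d\mathbb P)$, so that $\|U_j^\nu\|^q=\Psi(\ell)$. Let $M=\lceil L^{1-\eta/d}\rceil\le L$, and suppose that $L$ is large enough for $M\lambda_-\ge12K$. For fixed $\nu$, define a filtration and conditional means by

$$\mathcal F_j=\sigma\big(W^i(u):0\le u\le s(j)^+_i,\ i\le m\big)\quad(j\ge-M),\qquad \bar U_j^\nu=E[U_j^\nu\mid\mathcal F_{j-M}].$$

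We treat $U-\bar U$ and $\bar U$ separately.

By (17), $U_j^\nu$ is $\mathcal F_j$-measurable. So, as $j$ runs through a residue class modulo $M$, the variables $U_j^\nu-\bar U_j^\nu$ form a martingale difference sequence with at most $2L/M$ terms. Burkholder's inequality, integrated over $(t,z)$, bounds the norm of its sum by $C(L/M)^{1/2}\Psi(\ell)^{1/q}$. Add the $M$ classes, and bound the maximum over $\nu$ by a sum of $q$th powers. This gives

$$\Big\|\max_\nu\Big|\frac1L\sum_j(U_j^\nu-\bar U_j^\nu)\Big|\,\Big\|^q\le CL^{2m+d}\Big(\frac ML\Big)^{q/2}\Psi(\ell)\le C\,\Psi(\ell),\tag{24}$$

where the last inequality uses $M/L\le2L^{-\eta/d}$ and the choice of $q$.

For $\bar U$, observe that every coordinate of $s(j)^--s(j-M)^+$ lies between $M\ell\lambda_-/2$ and $M\ell K$. Hence $\mathcal F_{j-M}$, the increment $Z(s(j)^-)-Z(s(j-M)^+)$ and $\omega_{s(j)}$ are independent. Since the $e_i$ span $\mathbb R^d$, the increment has a normal density bounded by

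$$\gamma(x)=C(M\ell)^{-d/2}\exp\{-|x|^2/(CM\ell)\}.$$

By the conditional Jensen inequality and (17),

$$(\bar U_j^\nu)^q\le\int\gamma(x)\,\phi_\ell\big(t+j\ell,\ z+z'+Z(s(j-M)^+)+x\big)\,dx.$$

Let $R$ be the maximum over $\nu$ and $j$ of $|z'+Z(s(j-M)^+)-Z(s)|$. All the points $s(j-M)^+$ lie within $CL\ell$ of $s$, so Brownian scaling gives $ER^d\le C(L\ell)^{d/2}$. Putting $\gamma_R(x)=\sup_{|x'|\le R}\gamma(x-x')$, we obtain

$$\max_\nu(\bar U_j^\nu)^q\le\int\gamma_R(x)\,\phi_\ell(t+j\ell,\ z+Z(s)+x)\,dx,\qquad \int\gamma_R\le C\Big(1+\frac R{\sqrt{M\ell}}\Big)^d.$$

The variable $R$ does not depend on $(t,z)$. Integrate over $(t,z)$ using (18), take expectations, and average over $j$. The result is

$$\Big\|\max_\nu\frac1L\sum_j\bar U_j^\nu\Big\|^q\le C\Big(\frac LM\Big)^{d/2}\Psi(\ell)\le CL^{\eta/2}\,\Psi(\ell).\tag{25}$$

Together, (22)–(25) show that

$$\Psi(L\ell)\le\big\{CL^{\eta/2}+CL^{2m+d}e^{-p/(8K^2L^2)}\big\}\Psi(\ell).$$

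First choose $L$ so that $M\lambda_-\ge12K$ and the first term in braces is at most $L^\eta-1$. Then choose $p\ge q$ so that the second term is at most 1. This proves (20).

*Step 4: the coarsest scale.* Now that $L$ and $p$ are fixed, constants may depend on them. Let $n\ge0$ be the least integer with $\ell\equiv L^n\delta>\ell_*$. Then $\ell\le1$, so (19) and (20) give

$$\Psi(\ell)\le C\delta^{-\eta}\iint[g]_\delta^p\,dt\,dx.$$

For a curve with $\tau_0=0$, Fubini's theorem and (16) give

$$\int_0^1G(u,\tau_u,y_u)\,du\le2\int_{-1}^1J([t,t+\ell])\,dt.$$

Let $\mathcal S_0$ be a finite $\ell_*$-net in $\{|s|\le K\}$. For $|t|\le1$ there is $s\in\mathcal S_0$ such that $J([t,t+\ell])\le H_\ell(t,s,z)$ for all $z$ within $\sqrt\ell$ of $y_t$. Thus

$$J([t,t+\ell])^p\le C\sum_{s\in\mathcal S_0}\int H_\ell(t,s,z)^p\,dz.$$

The right side does not depend on the curve, and Hölder's inequality in $t$ yields

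$$ES(g)^p\le C\Psi(\ell)\le C\delta^{-\eta}\iint[g]_\delta^p\,dt\,dx.\tag{26}$$

To insert the weight, apply (26) to $\tilde g=g\,e^{-|x-x_0|/p}$, for which $[\tilde g]_\delta^p\le e\,[g]_\delta^p\,e^{-|x-x_0|}$. Every point visited in (12) lies within $\zeta'\equiv K+\sup_{|s|\le K}|Z(s)|$ of $x_0$, so $S(g)\le e^{\zeta'}S(\tilde g)$. Since $Ee^{4\zeta'}<\infty$ and $p\ge4$, Hölder's inequality gives (15). ∎

## 4 Complements to the main result.

### 4.1 Residuals on thin sets.

An approximate value function is often good except near a switching boundary or a similar thin set. Such errors cost little.

**Corollary 1** *Work under the assumptions of Section 2, and let $\Gamma\subset[0,1]\times\mathbb R^d$ be a non-random Borel set.*

*(i) For every $\alpha>0$ there are $\theta>0$ and $C$, depending only on $\alpha$ and the structural constants, with the following property. If $\delta\in(0,1]$, $\delta\ge\Delta$, $\int[1_\Gamma]_\delta\,d\mu\le\delta^\alpha$ and $|r_h|\le\varepsilon+1_\Gamma$, then*

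$$\big(E|Y(h)-V|^2\big)^{1/2}\le2\varepsilon+C\delta^\theta.$$

*(ii) If $\Delta=0$ and $\Gamma$ has Hausdorff dimension less than $d+1$, then almost surely every trajectory satisfies $\int_0^11_\Gamma(t,X_t)\,dt=0$.*

PROOF. For (i), use (14), the inequality $S(r_h)\le\varepsilon+S(1_\Gamma)$, and Theorem 2 with $\eta=\alpha/2$.

For (ii), choose $\eta>0$ so that $d+1-4\eta$ exceeds the dimension of $\Gamma$. Given $\varepsilon>0$, cover $\Gamma$ by dyadic cubes, $n_k$ of them of side $2^{-k}$ for $k\ge0$, with $\sum_kn_k2^{-k(d+1-4\eta)}\le\varepsilon$. Let $g_k$ be the indicator of the union of the cubes of side $2^{-k}$. With $\delta=4^{-k}$,

$$\delta^{-\eta}\int[g_k]_\delta^p\,d\mu\le4^{k\eta}\,n_k(3\cdot2^{-k})^{d+1}\le C\varepsilon\,4^{-k\eta}.$$

Hence $ES(1_\Gamma)\le\sum_kES(g_k)\le C\varepsilon^{1/p}$, and $\varepsilon$ is arbitrary. ∎

### 4.2 Comparison with the weak and strong forms.

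Could a good choice of reference law, or of simulator, give (10) for one of the forms in [23]? A simple example shows that it cannot.

Take $A=\{1,2\}$, $b=0$, $c=aI$, $x_0=0$ and $F=0$. Fix $\delta\in(0,1]$, and let $f=f(x)$ be smooth with $1_{\{|x|\le\sqrt\delta\}}\le f\le1_{\{|x|\le2\sqrt\delta\}}$. Use the Lagrangian function $h=0$. Then $r_h=f$, and $\int[f]_\delta^p\,d\mu\le C\delta^{d/2}$. Theorems 1 and 2 give constants $C$ and $\theta>0$, depending only on $d$, with

$$0\le V\le EY(0)\le C\delta^\theta\qquad(0\le\Delta\le\delta).\tag{27}$$

**Proposition 1** *In this example, with $h=0$ and $\delta$ fixed:*

*(i) the weak-form bound tends to infinity as $\Delta\downarrow0$, for every choice of reference laws;*

*(ii) the strong-form bound tends to 1 as $\Delta\downarrow0$, for every choice of simulators;*

*(iii) the continuous-time bound of [4], namely $E\operatorname{ess\,sup}_a\int_0^1f\big(\int_0^t\sqrt{a_u}\,dB_u\big)dt$, equals 1.*

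REMARK. In view of (27), the weak form satisfies (10) for no $\eta$, and the other two satisfy it for no $\eta<d/2$. The value 1 is exactly the pointwise bound (2).

PROOF. (i) As $f$ is non-negative and does not depend on $a$, the supremum in (1) is attained by maximising each factor of the likelihood ratio separately. Let $n_a$ be the $N(0,aI)$ density, and let $\psi=\int\max(n_1,n_2)>1$. The bound equals $\sum_{j<N}\Delta\psi^jEf(\sqrt\Delta\,T_j)$, where $T$ is the symmetric random walk with step density $\max(n_1,n_2)/\psi$. By the central limit theorem $Ef(\sqrt\Delta\,T_{N-1})$ has a positive limit, so the last term alone diverges.

(ii) Write $\zeta^a=\xi(j,X_j,a,\varepsilon_{j+1})-X_j$, and choose $a_j$ to minimise $X_j\cdot\zeta^a$. Then $X_j$ is independent of $\varepsilon_{j+1}$, and given $X_j$ the vector $\zeta^a$ has law $N(0,a\Delta I)$. With $k_0=(\sqrt2-1)\sqrt{2/\pi}$, the triangle inequality gives

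$$2E\big[\min_aX_j\cdot\zeta^a\mid X_j\big]=-E\big[\,|X_j\cdot(\zeta^2-\zeta^1)|\mid X_j\big]\le-k_0\sqrt\Delta\,|X_j|.$$

Therefore

$$E|X_{j+1}|^2\le E|X_j|^2-k_0\sqrt\Delta\,E|X_j|+3d\Delta.$$

Summing over $j$ gives $\Delta\sum_{j<N}E|X_j|\le3d\sqrt\Delta/k_0$. Since $1-|x|/\sqrt\delta\le f(x)\le1$, the bound tends to 1.

(iii) Apply the construction in (ii) with $\zeta^a=\sqrt a\,(B_{(j+1)\Delta}-B_{j\Delta})$. It selects one of $2^N$ deterministic step controls, so its reward is almost surely at most the essential supremum. The selected path has $E|X_t-X_{\underline t}|\le\sqrt{2d\Delta}$, and so $E\int_0^1|X_t|\,dt\le C\sqrt\Delta$. Now let $\Delta\downarrow0$. ∎

### 4.3 Degenerate coefficients.

The upper bound itself needs less than (10) does. Let $\Delta=0$. In place of ellipticity, assume only that $c=\sum_i\lambda_ie_ie_i^{\mathsf T}$ with bounded Borel $\lambda_i\ge0$, and that an admissible control exists. Allow any $h\in C_b^{1,2}$, and add $F(X_1)-h(1,X_1)$ to the quantity maximised in (8). Then

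$$V\le EY(h)\le h(0,x_0)+\int_0^1\sup_xr_h(t,x)\,dt+\sup_x\{F(x)-h(1,x)\}.$$

The second inequality is immediate. The first is proved in the same way as Theorem 1(a), reading $c^{-1/2}$ as a pseudo-inverse; the three properties of $O$ used there still hold. So, for such coefficients, $V=\inf_hEY(h)$ whenever the pointwise dual of [4] has no gap.

### 4.4 The exponent $\eta$.

For adapted controls, Krylov's estimate has no factor $\delta^{-\eta}$. For anticipative clocks some loss is unavoidable.

**Proposition 2** *Take $\Delta=0$, $d=m=1$, $e_1=1$, $A=[1,2]$, $c=a$, $b=0$, $x_0=0$ and $F=0$. Then neither (10) nor (15) holds with $\eta=0$, for any finite $p$ and $C$.*

The proof is in the appendix.

## 5 Conclusions.

For uniformly elliptic problems with bounded coefficients, the collapse of the pathwise dual under volatility control comes from the way the noise is simulated. If the control acts on Brownian clocks, Rogers' Lagrangian functions and his minimiser can be kept. The error of an imperfect $h$ is then governed by an average of its residual, uniformly in the time step and with only a small loss in the resolution.

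We have not found the best relation between $p$ and $\eta$, nor decided whether a different simulation could allow $\eta=0$. How to solve the deterministic problem (8) efficiently when $m+d$ is large also remains to be studied.

## A Why some loss is unavoidable

We prove Proposition 2. Let $n$ be a perfect square, and put $\beta=1/(12\sqrt n)$. We shall choose frequencies $\omega_k\in2\pi\mathbb N$ with $\omega_{k+1}\ge3\omega_k$, and set

$$g_n(t,x)=\sum_{k=1}^n\cos(\omega_kt+\sqrt{\omega_k}\,x)\qquad(0\le t\le1).$$

We take $f=|g_n|$ and $h=0$, so that $r_h=|g_n|$.

For such lacunary sums, every $L^p[0,1]$ norm in $t$ is bounded by a constant multiple of the $L^2$ norm [24, Theorem V.8.20]. Hence $\|g_n\|_{L^p(\mu)}\le C_p\sqrt n$.

Krylov's estimate [17, Section 2.3] states that $E\int_0^1|u(t,X_t)|\,dt\le C\|u\|_{L^2(dt\,dx)}$ for every admissible control in this example. Apply it to $u=g_n^2e^{-|x|/2}$, and use the Cauchy–Schwarz inequality with $Ee^{|X_t|/2}\le C$. This gives $V\le C\|g_n\|_{L^4(\mu)}\le C\sqrt n$.

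If (10) held with $\eta=0$, then letting $\delta\downarrow0$ would give $EY(0)=O(\sqrt n)$. We show that $EY(0)$ is at least a constant multiple of $n^{3/4}$. This also disposes of (15), which implies (10).

It is convenient to construct the inverse of the clock. If $\varphi:[0,1]\to[0,1]$ is piecewise linear, with $\varphi(0)=0$ and slopes in $[\frac12,1]$, then $\varphi^{-1}$ extends to a clock with speed in $[1,2]$. Changing variables,

$$Y(0)\ge\tfrac12\int_0^1g_n(\varphi(s),W_s)\,ds.\tag{A1}$$

*The gain on one block.* For a deterministic real function $\psi$ and an interval $I$,

$$E\Big|\int_Ie^{i(\psi(s)+W_s)}ds\Big|^2\le\int_I\int_Ie^{-|s-s'|/2}\,ds\,ds'\le4|I|.\tag{A2}$$

For $|v|\le1$, Itô's formula gives

$$e^{i(vu+W_u)}-1=(iv-\tfrac12)\int_0^ue^{i(vs+W_s)}ds+i\int_0^ue^{i(vs+W_s)}dW_s.$$

The stochastic integral has second absolute moment $u$ and fourth absolute moment at most $Cu^2$. By Hölder's inequality there is therefore an absolute constant $k_1>0$ with

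$$E\Big|\int_0^ue^{i(vs+W_s)}ds\Big|\ge k_1\sqrt u-1.\tag{A3}$$

Let $u_0=2\pi/\beta$, and let $D\ge3$ be an integer. On $[0,Du_0]$ define the trapezium $\chi(s)=\min\{s/u_0,\,1,\,D-s/u_0\}$, and put

$$I_j=\int_0^{Du_0}\exp\{i(vs+\tfrac{j\pi}2\chi(s)+W_s)\}\,ds\quad(j=0,1,2,3),\qquad \Xi_v=\min_{\theta\in\mathbb R}\max_j\operatorname{Re}(e^{i\theta}I_j).$$

The integrands of $I_j$ and $i^jI_0$ differ only on the two sloping sides of the trapezium. So (A2) gives $E|I_j-i^jI_0|\le8\sqrt{u_0}$. Moreover

$$\Xi_v\ge|I_0|/\sqrt2-\sum_{j=1}^3|I_j-i^jI_0|.$$

By (A3), we can fix an absolute constant $D$ such that $E\Xi_v\ge\sqrt{u_0}$ for all $|v|\le1$. The expected gain per unit length of block is then at least

$$\rho\equiv\frac1{D\sqrt{u_0}},$$

which is a constant multiple of $n^{-1/4}$.

*The construction.* Start from $\varphi_0(s)=3s/4$ and $\ell_0=1$. Suppose that $\varphi_{k-1}$ is linear on each cell of the grid of non-random mesh $\ell_{k-1}$, with slopes in the finite set $[\frac12,1]\cap(\frac34+\frac\beta4\mathbb Z)$. Call a cell *live* if its slope lies in $[\frac58,\frac78]$.

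Choose $\ell_k$ so that $\ell_{k-1}/(D\ell_k)$ is a large integer, and put $\omega_k=u_0/\ell_k\in2\pi\mathbb N$. Divide each cell into blocks of length $D\ell_k$. On a block of a live cell, with left endpoint $s_0$, set

$$\varphi_k(s)=\varphi_{k-1}(s)+\frac{j\pi}{2\omega_k}\,\chi(\omega_k(s-s_0)),$$

where $j\in\{0,1,2,3\}$ is chosen to maximise the integral of $\cos(\omega_k\varphi_k+\sqrt{\omega_k}\,W)$ over the block. On the other cells set $\varphi_k=\varphi_{k-1}$. Slopes change by $0$ or $\pm j\beta/4$, so $\varphi_k$ has the required form for the mesh $\ell_k$.

For each fixed $W$, the slopes $\varphi_k'$ form a martingale on $[0,1]$, with respect to Lebesgue measure and the successive grids. It starts at $3/4$, and its increments are at most $\beta$. By Chebyshev's inequality, the cells that are not live have total length at most $64n\beta^2<\frac12$.

Consider a block of a live cell with slope $v$. By Brownian scaling, the maximised integral is at least $\omega_k^{-1}$ times a copy of $\Xi_v$ built from the increments of $W$ on that block. For each fixed cell and each fixed $v$, these copies are bounded, independent and identically distributed. The numbers of cells and of possible slopes do not depend on $\ell_k$. So the law of large numbers applies in $L^1$, as $\ell_k\downarrow0$, to all cells and slopes at once. The dependence of $\varphi_{k-1}$ on $W$ therefore does no harm.

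In the same way, (A2) applied to each cell and each slope shows that the cells which are not live contribute $O(\omega_k^{-1/2})$ in $L^1$. Thus, for $\ell_k$ small enough,

$$E\int_0^1\cos(\omega_k\varphi_k(s)+\sqrt{\omega_k}\,W_s)\,ds\ge\rho/3.\tag{A4}$$

We may also require that $\omega_{k+1}/\omega_k\ge48\pi/\rho$ for every $k$. Then

$$\omega_k|\varphi_n-\varphi_k|\le\omega_k\sum_{l>k}2\pi/\omega_l\le\rho/12,$$

so (A4) holds with $\varphi_n$ in place of $\varphi_k$ and $\rho/4$ in place of $\rho/3$. Summing over $k$ and using (A1), we find that $EY(0)\ge n\rho/8$, which is a constant multiple of $n^{3/4}$. ∎
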